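# Combining Partitions: Exact Consensus in Polynomial Time for a Submodular Entropy Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—A median of an ensemble of clusterings is a partition whose total distance to the members of the ensemble is minimum. Correa-Morris proved that no Shortest Path Length metric is submodular, constructed a family of distance measures that are, and suggested that their consensus functions might be easier to minimize. We carry out this program. We first prove that submodularity alone does not help: if one of the two functions that define the measure is given by an oracle, a median of two partitions of $n$ points requires $2^{\Omega(n/\log^2 n)}$ evaluations. Our main result is that, for the measure given by the entropy of the meet minus a multiple of the number of clusters of the join, an exact median can nevertheless be computed in deterministic polynomial time. Neither the size of the ensemble nor the number of clusters is restricted. More generally, we minimize any sum of entropies of a partition on given subsets, minus a sum of dimensions of its intersections with given subspaces. The proof rests on two facts. The entropy of a Gaussian kernel matrix, integrated over all bandwidths, is geodesically convex. Nearly optimal partitions, suitably normalized, obey the distributive law. We also obtain an additive approximation scheme for a broad subfamily of these measures.**

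***Index Terms*—Consensus Clustering; Submodularity; Lattice of Partitions; Entropy; Geodesic Convexity**

## I. Introduction

Different clustering algorithms, or different runs of one algorithm, rarely agree on a data set. A standard remedy is to fix a distance between partitions and to return a *median*, that is, a partition that minimizes the sum of the distances to those obtained [1], [2]. The main obstacle is computational. Already for the Mirkin metric, finding a median is NP-hard [1], [3].

Submodular set functions can be minimized in polynomial time [4], so it is natural to look for distances that are submodular in each argument. Correa-Morris [5] showed that no Shortest Path Length metric has this property. He also showed that the measures

$$D_{\omega\omega'}(P,Q)=\omega(P\wedge Q)-\omega'(P\vee Q)$$

do have it for suitable $\omega$ and $\omega'$, and he proposed them for the construction of consensus functions. Whether these functions can be minimized efficiently was left open.

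The lattice of partitions is exponentially large and is not modular, and the known algorithms do not apply to it. Submodular minimization has been solved on powers of certain fixed lattices [6], on products of diamonds [7] and, very recently, on products of modular lattices [8]. In these results the factors must be small. Functions of the form $\sum_{B\in R}(g(B)-\lambda)$, where $g$ is a submodular set function, can be minimized over all partitions $R$ [9], and this has been used for clustering [10]. However, the number of clusters of a join $P\vee R$ is not a sum over the clusters of $R$. Operator scaling and related methods minimize certain combinations of dimensions over the lattice of subspaces [11], [12], [13], but they do not accommodate entropies. We therefore ask: Does submodularity make the median computable, in particular when $\omega$ is the entropy?

In this paper we prove that no algorithm based only on evaluations can be efficient, even when $\omega$ is the entropy (Theorem 2). We then prove that an exact median can be found in polynomial time when $\omega$ is the entropy and $\omega'$ is a multiple of the number of clusters (Theorem 5 and Corollary 1). These are the functions underlying Variation of Information and the lattice metric, respectively. To our knowledge, not even an approximation scheme was known for this problem. Finally, we obtain an additive approximation scheme for generalized entropies $\omega$ and convex functions $\omega'$ of the number of clusters (Theorem 6).

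The idea of treating a discrete objective as the behavior at infinity of a geodesically convex function comes from the literature on scaling; see especially Hirai [14]. The entropy of a kernel matrix was studied by Sanchez Giraldo, Rao and Príncipe [15] and by Bach [16], who established its submodularity under products of kernels. Our contributions are the convex function that corresponds to the entropy of a partition, the rounding of matrices to partitions, and the distributivity argument that makes the algorithm exact.

## II. Submodular Measures on the Lattice of Partitions

Let $X=\{1,\dots,n\}$, $n\ge2$, and let $\mathbb P_X$ be the lattice of its partitions. We write $P\preceq Q$ if $P$ refines $Q$, and $|P|$ for the number of clusters of $P$. The finest and coarsest partitions are $\mathrm m_X$ and $\mathrm g_X$. A chain has at most $n$ members. A function $F$ is *submodular* if $F(P)+F(Q)\ge F(P\wedge Q)+F(P\vee Q)$ for all $P,Q$, and *supermodular* if $-F$ is submodular. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

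The following result describes the family under study. Our proofs do not depend on it.

**Theorem 1** ([5, Theorem 3]): Let $\omega,\omega':\mathbb P_X\to\mathbb R$ be strictly decreasing, with $\omega$ submodular, $\omega'$ supermodular, and $\omega(P)\ge\omega'(Q)$ whenever $P\preceq Q$. Then $D_{\omega\omega'}$ is nonnegative, symmetric and submodular in each argument, satisfies the triangle inequality, and respects nearness along chains.

Let $H(P)=\sum_{B\in P}\frac{|B|}{n}\log\frac{n}{|B|}$ be the entropy. Our main object is the measure

$$D_\lambda(P,Q)=H(P\wedge Q)+\lambda\,(n-|P\vee Q|),\qquad\lambda>0. \tag{1}$$

It corresponds to $\omega=H+\lambda n$ and $\omega'=\lambda|\cdot|$. The example in [5] uses the sum $\sum_B\log(n/|B|)$ without the weights $|B|/n$. The weights are needed, since for $n=3$ the inequality $2\log(9/2)<3\log3$ shows that the unweighted sum is not submodular.

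Given a measure $D$ and an ensemble $P_1,\dots,P_m$, the *cost* of a partition $R$ is $\sum_iD(P_i,R)$. We place these costs in a larger class of functions. For a nonempty set $C\subseteq X$, put

$$h_C(R)=\sum_{B\in R,\ B\cap C\ne\emptyset}|B\cap C|\log\frac{|C|}{|B\cap C|}.$$

Let $V_R\subseteq\mathbb R^X$ be the space of functions that are constant on each cluster of $R$. Then $V_{P\vee Q}=V_P\cap V_Q$ and $V_{P\wedge Q}\supseteq V_P+V_Q$. For a subspace $W\subseteq\mathbb R^X$, put $d_W(R)=\dim(V_R\cap W)$. An *entropy–dimension function* is a function

$$F(R)=\sum_{i=1}^{p}h_{C_i}(R)-\sum_{j=1}^{q}d_{W_j}(R), \tag{2}$$

where $p+q\ge1$ and repetitions are allowed. Each $W_j$ is given by an integer matrix $M_j$ whose columns form a basis of it. The *size* of $F$ is $n+p+q$ plus the bit length of these matrices.

We write $\Lambda=(p+q)n^2$. The number $2^{F(R)}$ is a quotient of two positive integers not exceeding $2^\Lambda$. Hence values of $F$ can be compared exactly, and distinct values differ by at least $2^{-2\Lambda}$.

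The connection with consensus is given by the identities

$$nH(P\wedge R)=nH(P)+\sum_{C\in P}h_C(R),\qquad |P\vee R|=d_{V_P}(R). \tag{3}$$

For a fixed set $C$, let $E_P:\mathbb R^C\to\mathbb R^C$ be the operator that averages a function over each nonempty set $B\cap C$, $B\in P$.

**Proposition 1:** Let $P,Q\in\mathbb P_X$.

(i) If $P\preceq Q$, then $h_C(P)-h_C(Q)$ is zero when $P$ and $Q$ induce the same partition of $C$, and is at least $2$ otherwise.

(ii) The number $h_C(P)+h_C(Q)-h_C(P\wedge Q)-h_C(P\vee Q)$ is either zero or at least $n^{-3}$. If it is zero, then $E_PE_Q=E_QE_P=E_{P\vee Q}$.

(iii) The number $d_W(P\wedge Q)+d_W(P\vee Q)-d_W(P)-d_W(Q)$ is a nonnegative integer. If it is zero, then $V_{P\wedge Q}\cap W=(V_P\cap W)+(V_Q\cap W)$.

In particular, every entropy–dimension function is submodular.

*Proof.* Merging two parts of $C$ of sizes $a\le b$ lowers $h_C$ by $a+b$ times the binary entropy of $a/(a+b)$. By concavity this is at least $2a$, which gives (i).

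For $B\in P\vee Q$ with $c=|B\cap C|>0$, let $I_B$ be the mutual information between the $P$-cluster and the $Q$-cluster of a uniformly random point of $B\cap C$. By the chain rule, the number in (ii) equals $\sum_B|B\cap C|\,I_B$. If the two clusters are not independent, their joint law and the product of its marginals are at $\ell_1$-distance at least $2/c^2$, because all the probabilities are multiples of $1/c^2$. Pinsker's inequality then gives $cI_B\ge c\,(2/c^2)^2/(2\ln2)\ge n^{-3}$. If they are independent for every $B$, then averaging over one partition and then over the other averages over $B\cap C$. This proves (ii).

Finally, $V_P\cap W$ and $V_Q\cap W$ have intersection $V_{P\vee Q}\cap W$, and their sum lies in $V_{P\wedge Q}\cap W$. This yields (iii). □

## III. Submodularity Alone Is Not Enough

The algorithms for submodular set functions use only the values of the function. We show that no such algorithm exists for the measures of Theorem 1. The proof hides a random solution, as in the lower bounds of Svitkina and Fleischer [17].

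**Theorem 2:** For every sufficiently large even $n$, there is a family of strictly decreasing supermodular functions $\omega'\le0$ with the following property. Suppose that a randomized algorithm accesses $\omega'$ only by evaluating it. Suppose also that, for each $\omega'$ in the family, it returns with probability at least $1/2$ a partition whose cost under $D_{H\omega'}$, for the ensemble $\mathrm m_X,\mathrm g_X$, is within $1/4$ of the minimum. Then it makes $2^{\Omega(n/\log^2n)}$ evaluations in the worst case.

*Proof.* Put $L=\lceil\log n\rceil$, $c=\lfloor n/(100L^2)\rfloor$, $a=2cL$ and $r(R)=n-|R|$. For a partition $Z$ of $X$ into pairs, put $r_Z(R)=|Z|-|R\vee Z|$ and

$$\rho_0=\min\{r,a\},\qquad \rho_Z=\min\{r,\,a,\,c+r_Z\},\qquad \omega'_Z=-\frac{\rho_Z}{2c}-\frac r{4n}.$$

If $f$ and $g$ are submodular and $f-g$ is nondecreasing, then $\min\{f,g\}$ is submodular [18]. Indeed, the only nontrivial case follows from

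$$f(P)+g(Q)=f(P)+f(Q)-(f-g)(Q)\ge f(P\wedge Q)+g(P\vee Q).$$

The functions $r$ and $r_Z$ are nondecreasing and submodular. Moreover, $r-r_Z$ is nondecreasing, since merging two clusters raises $r$ by one and $r_Z$ by at most one. Applying the preceding fact twice shows that $\rho_Z$ is submodular. Thus $\omega'_Z$ is supermodular and strictly decreasing.

Up to an additive constant, the cost of $R$ is

$$H(R)-\log n+\frac{\rho_Z(R)}{2c}+\frac{r(R)}{4n}. \tag{4}$$

At $R=Z$ this is at most $-1+\frac12+\frac18=-\frac38$. On the other hand, at most $2r(R)$ points lie in clusters of $R$ that are not singletons, so

$$\log n-H(R)\le\min\{2r(R)L/n,\ L\}\le\rho_0(R)/(2c).$$

Hence (4) is nonnegative unless $\rho_Z(R)<\rho_0(R)$.

Fix $R$ and choose $Z$ uniformly at random. Fix $R'\preceq R$ with $r(R')=\rho_0(R)$, and let $U$ be the union of the clusters of $R'$ that are not singletons. Then $|U|\le2a$. Suppose that $y$ pairs of $Z$ lie in $U$. Every other pair contains a singleton of $R'$, so $|R'\vee Z|\le|R'|-(n/2-y)$, that is, $r_Z(R')\ge r(R')-y$. If $\rho_Z(R)<\rho_0(R)$, then $c+r_Z(R')\le c+r_Z(R)<r(R')$, and so $y>c$.

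Any $c$ prescribed pairs belong to $Z$ with probability at most $(2/n)^c$. Therefore

$$\Pr[\rho_Z(R)<\rho_0(R)]\le\frac{(2a^2)^c}{c!}\Big(\frac2n\Big)^c\le\Big(\frac{16ecL^2}{n}\Big)^c\le2^{-c}.$$

Suppose the algorithm makes at most $k$ evaluations. Fix its random bits, and run it with $\rho_0$ in place of $\rho_Z$. With probability at least $1-(k+1)2^{-c}$ over $Z$, the two functions agree at all the queries and at the output. In that case the run on $\omega'_Z$ is identical, and it fails. Thus $k+1\ge2^{c-1}$. □

An efficient algorithm must therefore use the structure of $\omega'$. Ours uses the fact that $|P\vee R|$ is the dimension of a vector space.

## IV. A Geodesically Convex Counterpart of the Entropy

Symmetric matrices are ordered by positive semidefiniteness. Let $e_v$ denote the $v$th unit vector. For a positive semidefinite $n\times n$ matrix $K$, put

$$\delta_K(u,v)=(e_u-e_v)^{\top}K(e_u-e_v).$$

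This is a squared Euclidean distance, so the Gaussian kernel matrix $\Gamma_C(K)=\big(e^{-\delta_K(u,v)}\big)_{u,v\in C}$ is positive semidefinite. Write $\mathcal S(\varrho)=-\operatorname{tr}(\varrho\log\varrho)$ for the von Neumann entropy, and define

$$S_C(K)=|C|\;\mathcal S\big(\Gamma_C(K)/|C|\big),\qquad \eta_C=|C|\log|C|.$$

Then $0=S_C(0)\le S_C(K)\le\eta_C\le n^2$. Let $\Pi_R$ be the orthogonal projection onto $V_R$.

We use the strong subadditivity theorem of Lieb and Ruskai [19]. It states that, for a positive semidefinite operator $\varrho_{123}$ of trace one on a tensor product of three finite-dimensional spaces, the partial traces satisfy $\mathcal S(\varrho_{123})+\mathcal S(\varrho_1)\le\mathcal S(\varrho_{12})+\mathcal S(\varrho_{13})$. Inequality (5) below is the resulting submodularity of the kernel entropy (cf. [16, Section 6]).

**Proposition 2:** Let $K,K',K''$ be positive semidefinite and let $s\ge0$.

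(i) We have

$$S_C(K+K'+K'')+S_C(K)\le S_C(K+K')+S_C(K+K''). \tag{5}$$

Moreover, $S_C(K)\le S_C(K+K')\le S_C(K)+S_C(K')$.

(ii) If $\delta_K(u,v)\ge s$ whenever $u$ and $v$ lie in different clusters of $R$, then $S_C(K)\ge h_C(R)-2n^2e^{-s/2}$.

(iii) $S_C(sI)\le3n^2\sqrt s$ and $S_C(s\Pi_R)\le h_C(R)$.

*Proof.* Choose unit vectors $\phi_v,\phi'_v,\phi''_v$, for $v\in C$, with Gram matrices $\Gamma_C(K),\Gamma_C(K'),\Gamma_C(K'')$. Let $\varrho_{123}$ be the average of the projections onto the vectors $\phi_v\otimes\phi'_v\otimes\phi''_v$. Such an average has the same nonzero eigenvalues as the Gram matrix of the vectors divided by $|C|$. Tensor products multiply Gram matrices entrywise, so strong subadditivity is exactly (5).

Taking $K=0$ in (5) gives subadditivity. By (5), the sequence $k\mapsto S_C(K+kK')$ is concave. Being nonnegative, it is nondecreasing. This proves (i).

Next, $|x\log x-y\log y|\le2\sqrt{|x-y|}$ on $[0,1]$, by the Cauchy–Schwarz inequality and $\int_0^1(1+\ln z)^2dz=1$. Suppose that two positive semidefinite matrices $\Gamma,\Gamma'$ of order $|C|$ with unit diagonal differ by at most $\xi$ in each entry. By Weyl's inequality, the ordered eigenvalues of $\Gamma/|C|$ and $\Gamma'/|C|$ differ by at most $\xi$. Hence

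$$|C|\cdot\big|\mathcal S(\Gamma/|C|)-\mathcal S(\Gamma'/|C|)\big|\le2n^2\sqrt\xi. \tag{6}$$

For (ii), obtain $\Gamma'$ from $\Gamma_C(K)$ by setting to zero the entries between different clusters of $R$. Then $\Gamma'/|C|$ is block diagonal with block traces $|B\cap C|/|C|$, so its entropy is at least $h_C(R)/|C|$. Now apply (6) with $\xi=e^{-s}$.

For (iii), compare $\Gamma_C(sI)$ with the all-ones matrix, using $\xi=2s$. Finally, $\delta_{\Pi_R}(u,v)$ vanishes exactly when $u$ and $v$ share a cluster of $R$. Thus $S_C(s\Pi_R)$, which is nondecreasing in $s$, tends to $h_C(R)$. □

For positive definite $K$, define

$$G_C(K)=\int_{-\infty}^{\infty}\Big(S_C(e^{-t}K)-\eta_C\mathbf 1_{\{t<0\}}\Big)\,dt. \tag{7}$$

The integral converges absolutely. At $+\infty$ this follows from monotonicity and Proposition 2(iii), and at $-\infty$ from Proposition 2(ii) with $R=\mathrm m_X$.

Call a function $\varphi$ on positive definite matrices *$c$-regular* if, for every invertible matrix $A$, the function

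$$g(x)=\varphi\big(A\operatorname{diag}(e^{x_1},\dots,e^{x_n})A^\top\big),\qquad x\in\mathbb R^n,$$

is convex, is $c$-Lipschitz for the maximum norm, and is such that $g(x)-\frac c2\|x\|_2^2$ is concave. Regularity constants add under sums.

Any two positive definite matrices can be written as $K=AA^\top$ and $K'=A\operatorname{diag}(e^{x})A^\top$, and the geodesic between them is $s\mapsto A\operatorname{diag}(e^{sx})A^\top$ [20]. Thus a $c$-regular function is geodesically convex, and

$$|\varphi(K)-\varphi(K')|\le cs\quad\text{whenever}\quad e^{-s}K\le K'\le e^sK. \tag{8}$$

The next proof uses a principle of discrete convex analysis [21]: submodularity together with linearity along the all-ones vector forces convexity.

**Theorem 3:** The function $G_C$ is $n^2$-regular. In particular, it is geodesically convex.

*Proof.* Fix $A$, let $K(x)=A\operatorname{diag}(e^x)A^\top$, and let $g(x)=G_C(K(x))$. We record three properties.

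(a) The function $g$ is nondecreasing, and a shift of $t$ in (7) gives $g(x+s\mathbf 1)=g(x)+s\eta_C$. Consequently, $g$ is $\eta_C$-Lipschitz for the maximum norm.

(b) We have $g(x)+g(y)\ge g(\min\{x,y\})+g(\max\{x,y\})$, with coordinatewise minimum and maximum. Indeed, put $K=K(\min\{x,y\})$, $K'=K(x)-K$ and $K''=K(y)-K$. These matrices are positive semidefinite, and their sum is $K(\max\{x,y\})$. It remains to apply (5) at every scale $e^{-t}$ and integrate.

(c) With the other coordinates fixed, $g$ is a concave function of $e^{x_k}$. This follows from continuity and from (5) with $K'=K''$.

All three properties are preserved by convolution with a smooth, compactly supported probability density, and the conclusion is preserved by pointwise limits. We may therefore assume that $g$ is smooth. Then

$$\sum_k\partial_kg=\eta_C,\qquad \sum_l\partial_k\partial_lg=0,\qquad \partial_k\partial_lg\le0\ \ (k\ne l),\qquad \partial_k^2g\le\partial_kg.$$

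The second and third relations give

$$z^\top(\nabla^2g)z=\sum_{k<l}(-\partial_k\partial_lg)(z_k-z_l)^2\ge0.$$

The first and fourth give $\operatorname{tr}\nabla^2g\le\eta_C$. Hence $0\le\nabla^2g\le\eta_CI$. □

The dimensions in (2) are represented by log-determinants, as is usual in scaling problems [11], [14]. If the columns of $U$ form an orthonormal basis of $W$, and $T\ge1$, put

$$L_W(K)=\ln\det(U^\top K^{-1}U),\qquad N(K)=\ln\det(I+K^{-1})+\ln\det(I+e^{-T}K).$$

**Proposition 3:** The function $L_W$ is $n$-regular, and $N$ is $2n$-regular.

*Proof.* By the Cauchy–Binet formula, each of the three log-determinants, evaluated at $K(x)$, has the form $\ln\sum_bc_be^{\langle b,x\rangle}$ with $c_b\ge0$ and $b\in\{0,\pm1\}^n$. Its gradient and Hessian are the mean and covariance of a probability distribution on these vectors $b$. The mean has $\ell_1$-norm at most $n$, and the covariance is positive semidefinite with trace at most $n$. □

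## V. From Matrices to Partitions

Fix $F$ as in (2) and an integer $T\ge1$. Define

$$\Psi=\sum_{i=1}^pG_{C_i}+\sum_{j=1}^qL_{W_j}+2\Lambda N.$$

This function is $\beta$-regular, with $\beta=(4n+1)\Lambda$.

To a partition $R$ we associate the matrix $K_R=I+(e^T-1)\Pi_R$. To a positive definite matrix $K$ we associate its single-linkage partitions. Namely, $R_t$ consists of the connected components of the graph whose edges are the pairs $uv$ with $\delta_K(u,v)\le Te^t$. Finally, put

$$\gamma_j=\det(M_j^\top M_j),\qquad \kappa_j=(n\gamma_j^2)^n,\qquad \mathcal E=(4n+12)\Lambda+n\sum_{j=1}^q\ln(\kappa_jn^2T).$$

The number $\mathcal E$ is polynomial in the size of $F$ and only logarithmic in $T$.

**Proposition 4:** For every partition $R$ and every positive definite $K$:

(i) $\Psi(I)\le\mathcal E$ and $\Psi(K_R)\le TF(R)+\mathcal E$.

(ii) $\displaystyle\Psi(K)\ge\int_0^TF(R_t)\,dt+\Lambda N(K)-\mathcal E$.

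*Proof.* We have $N\le2n$ at every matrix between $I$ and $e^TI$. Also, $L_W(I)=0$, and $G_C(I)\le\int_0^\infty3n^2e^{-t/2}dt=6n^2$. Thus $\Psi(I)\le\mathcal E$.

By Proposition 2, the integrand in (7) at $K_R$ is at most $0$ for $t<0$, at most $h_C(R)+3n^2e^{-t/2}$ for $0\le t\le T$, and at most $3n^2e^{(T-t)/2}$ for $t>T$. Hence $G_C(K_R)\le Th_C(R)+12n^2$. Moreover, $K_R^{-1}\le I$, and $K_R^{-1}$ acts as $e^{-T}$ on $V_R\cap W$. Hence $L_W(K_R)\le-Td_W(R)$. Summing proves (i).

For (ii), write $N=N(K)$. The eigenvalues of $K$ lie in $[e^{-N},e^{T+N}]$. By Proposition 2(ii) and $0\le S_C\le\eta_C$, the integrand in (7) is at least

- $-2n^2\exp(-e^{-t-N})$ for $t<-N$;
- $-n^2$ for $-N\le t<0$;
- $h_C(R_t)-2n^2e^{-T/2}$ for $0\le t\le T$;
- $0$ for $t>T$.

Since $Te^{-T/2}\le1$, we obtain

$$G_C(K)\ge\int_0^Th_C(R_t)\,dt-n^2N-4n^2. \tag{9}$$

Now fix $j$, drop it from the notation, and put $\tau=\ln(\kappa n^2T)$. Let $\nu(t)$ be the number of eigenvalues of $U^\top K^{-1}U$ that are smaller than $e^{-t}$. We claim that

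$$\nu(t+\tau)\le d_W(R_t). \tag{10}$$

Otherwise there is a unit vector $f\in W$, orthogonal to $V_{R_t}\cap W$, with $f^\top K^{-1}f<e^{-t-\tau}$. For each edge $uv$ of the graph defining $R_t$, the Cauchy–Schwarz inequality gives

$$(f_u-f_v)^2\le\delta_K(u,v)\,f^\top K^{-1}f<\frac1{\kappa n^2}.$$

Thus $f^\top\mathcal Lf<1/\kappa$, where $\mathcal L$ is the Laplacian matrix of that graph.

Let $\Pi=M(M^\top M)^{-1}M^\top$ be the orthogonal projection onto $W$. The matrix $\gamma^2\Pi\mathcal L\Pi$ is integral and positive semidefinite, with norm at most $n\gamma^2$. The product of its nonzero eigenvalues is a positive integer. Hence every nonzero eigenvalue of $\Pi\mathcal L\Pi$ is at least $1/\kappa$. The kernel of $\Pi\mathcal L\Pi$ is $W^\perp\oplus(V_{R_t}\cap W)$, and $f$ is orthogonal to it. So $f^\top\mathcal Lf\ge1/\kappa$, a contradiction. This proves (10).

Since $\nu\le n$, and $\nu(t)=0$ for $t>T+N$, it follows that

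$$-L_W(K)\le\int_0^\infty\nu(t)\,dt\le n\tau+\int_0^Td_W(R_t)\,dt+nN. \tag{11}$$

Summing the lower bounds given by (9) and (11), and adding $2\Lambda N$, yields (ii). □

**Theorem 4:** Given an entropy–dimension function $F$ and $\varepsilon\in(0,1]$, a partition $R$ with $F(R)\le\min F+\varepsilon$ can be computed deterministically in time polynomial in $1/\varepsilon$ and the size of $F$.

*Proof.* Choose a polynomially bounded $T$ with $(2\mathcal E+1)/T\le\varepsilon$. Let $R^*$ minimize $F$, and let $K^*=K_{R^*}$. It suffices to find a rational positive definite $K$ with

$$\Psi(K)\le\Psi(K^*)+1. \tag{12}$$

Indeed, Proposition 4 then shows that the mean of $F(R_t)$ over $[0,T]$ is at most $\min F+\varepsilon$. We return the best of the at most $n$ single-linkage partitions of $K$. We find $K$ by a local search starting at $I$.

*The search region.* Since $F\ge-\Lambda$, Proposition 4 gives $\Psi\ge-\Lambda T-\mathcal E$. It also shows that $\Psi(K)\le\Psi(I)$ implies $N(K)\le T+2\mathcal E$. Fix a polynomially bounded integer $\Delta\ge2T+2\mathcal E$. Every such $K$ satisfies

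$$e^{-\Delta}I\le K\le e^\Delta I,\qquad e^{-\Delta}K\le K^*\le e^\Delta K. \tag{13}$$

*A descent direction.* Write $K=AA^\top$. For a symmetric matrix $Z$, the function $s\mapsto\Psi(Ae^{sZ}A^\top)$ is convex, and it becomes concave after subtracting $\frac\beta2s^2\operatorname{tr}Z^2$. This follows from regularity by diagonalizing $Z$ orthogonally. The function therefore has a derivative $\ell(Z)$ at $s=0$.

The map $\ell$ is linear. Homogeneity is clear. The geodesic midpoint of $Ae^{sY}A^\top$ and $Ae^{sZ}A^\top$ is

$$Ae^{sY/2}\big(e^{-sY/2}e^{sZ}e^{-sY/2}\big)^{1/2}e^{sY/2}A^\top=A\big(e^{s(Y+Z)/2}+O(s^2)\big)A^\top.$$

Convexity and (8) give $s\,\ell(Y+Z)\le s\,\ell(Y)+s\,\ell(Z)+o(|s|)$. Using both signs of $s$ proves additivity.

Suppose that $\Psi(K)\le\Psi(I)$ and that (12) fails. Write $K^*=Ae^ZA^\top$. Convexity gives $\ell(Z)<-1$, and (13) gives $|Z_{uv}|\le\Delta$. We have $Z=\sum_{u,v}Z_{uv}Y_{uv}$, where $Y_{uv}=\frac12(e_ue_v^\top+e_ve_u^\top)$. Hence some $Y=\pm Y_{uv}$ satisfies $\ell(Y)\le-\alpha$, where $\alpha=1/(n^2\Delta)$. Put $s=\alpha/\beta$ and $\zeta=\alpha^2/(16\beta)$. Since $\operatorname{tr}Y^2\le1$,

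$$\Psi(Ae^{sY}A^\top)\le\Psi(K)-s\alpha+\tfrac12\beta s^2=\Psi(K)-8\zeta. \tag{14}$$

*The algorithm.* Start with $A=I$. At each step, form the candidates $Ae^{\pm sY_{uv}/2}$ and round their entries to multiples of $2^{-b}$. By (8) and (13), some $b=O(\Delta+\log(n\beta/\zeta))$ ensures that rounding changes the corresponding value of $\Psi$ by at most $\zeta$. Evaluate $\Psi$ to within $\zeta$ at the current matrix and at the matrices given by the candidates. Move to a candidate whose computed value is lower by at least $4\zeta$, and stop if there is none.

Each move lowers $\Psi$ by at least $2\zeta$, so there are at most $(\Lambda T+2\mathcal E)/(2\zeta)$ moves. While (12) fails, (14) provides a candidate with a computed decrease of at least $5\zeta$. Thus (12) holds at termination. All the matrices have polynomial bit length.

*Evaluating $\Psi$.* Only inverse polynomial accuracy is required. The terms $N(K)$ and $L_{W_j}(K)=\ln(\det(M_j^\top K^{-1}M_j)/\gamma_j)$ are explicit log-determinants. By (13) and Proposition 2, the integral (7) may be truncated to an interval of polynomial length. On each half-line its integrand is monotone and bounded by $n^2$ in absolute value, so a Riemann sum with inverse polynomial step suffices. By the estimates leading to (6), each summand requires the entries and eigenvalues of a symmetric matrix only to inverse polynomial accuracy. All of this takes polynomial time. □

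## VI. Exact Consensus

Our lower bound on the gap between distinct values of $F$ is exponentially small, so Theorem 4 does not yet give a minimizer. However, by Proposition 1 the submodular inequality is either tight or has slack at least $n^{-3}$. We now exploit this.

Let $\mathcal G$ be the graph on $X$ in which two points are adjacent if they lie in a common set $C_i$. Let $R^\circ$ be obtained by splitting each cluster of $R$ into the connected components of the subgraph that it induces. The partitions $R$ and $R^\circ$ agree on every $C_i$, and $R^\circ\preceq R$. Hence $F(R^\circ)\le F(R)$.

The set $\mathbb T=\{R:R^\circ=R\}$ is a lattice with join $\vee$ and meet $P\sqcap Q=(P\wedge Q)^\circ$. It contains a minimizer of $F$, and distinct members of $\mathbb T$ differ on some $C_i$. Define the *excess* of $R$ by $\operatorname{ex}(R)=F(R)-\min F$. Submodularity gives

$$\operatorname{ex}(P\sqcap Q)+\operatorname{ex}(P\vee Q)\le\operatorname{ex}(P)+\operatorname{ex}(Q). \tag{15}$$

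**Proposition 5:** If $P,Q,R\in\mathbb T$ have excess less than $1/(2n^3)$, then:

(i) $F(P\sqcap Q)+F(P\vee Q)=F(P)+F(Q)$.

(ii) $P\sqcap(Q\vee R)=(P\sqcap Q)\vee(P\sqcap R)$.

*Proof.* The number $F(P)+F(Q)-F(P\sqcap Q)-F(P\vee Q)$ is less than $n^{-3}$. It is the sum of the numbers in Proposition 1(ii) for the sets $C_i$, those in Proposition 1(iii) for the spaces $W_j$, and the nonnegative integers $d_{W_j}(P\sqcap Q)-d_{W_j}(P\wedge Q)$. All of these must vanish. This proves (i), and it shows that

$$V_{P\sqcap Q}\cap W_j\subseteq V_P+V_Q,\qquad E_PE_Q=E_QE_P=E_{P\vee Q}\ \text{ on every }C_i. \tag{16}$$

The same holds for the pairs $P,R$ and $Q,R$.

Put $U=(P\sqcap Q)\vee(P\sqcap R)$ and $U'=P\sqcap(Q\vee R)$, so that $U\preceq U'$. Let $f\in V_U\cap W_j$. By (16), $f$ belongs to both $V_P+V_Q$ and $V_P+V_R$.

Restrict $f$ to a set $C_i$, and put $f'=f-E_Pf$. Then $f'=(I-E_P)g$ for some $g$ with $E_Qg=g$. Since $E_P$ and $E_Q$ commute, $E_Qf'=f'$. Likewise $E_Rf'=f'$, and hence $E_{Q\vee R}f'=E_QE_Rf'=f'$.

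Thus $f=E_Pf+f'$ takes the same value at any two points of $C_i$ that share both a cluster of $P$ and a cluster of $Q\vee R$. As $i$ varies, such pairs connect each cluster of $U'$. Therefore $f\in V_{U'}$.

We have shown that $d_{W_j}(U)=d_{W_j}(U')$ for every $j$. If $U\ne U'$, Proposition 1(i) gives $F(U')\le F(U)-2$. This is impossible, because (15) gives $\operatorname{ex}(U)<2/n^3$. □

The distributive law allows us to pass from approximate minimizers to a minimum cut problem.

**Theorem 5:** A minimizer of an entropy–dimension function over $\mathbb P_X$ can be computed deterministically in time polynomial in its size.

*Proof.* Fix a minimizer $R^*\in\mathbb T$, and put $\mu=4n^6$.

*Step 1: Nearly optimal generators.* Let $e$ be an edge of $\mathcal G$ or the empty set, with the convention $h_\emptyset=0$. For an edge, $h_e(R)$ is $0$ if $e$ lies in a cluster of $R$, and is $2$ otherwise. Apply Theorem 4, with $\varepsilon=1/2$, to the entropy–dimension function

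$$F_e(R)=\mu F(R)+nh_e(R)-|R|.$$

Call the output $Q_e$, and put $J_e=Q_e^\circ$.

Call $e$ *good* if it is contained in a cluster of $R^*$. For good $e$, the partition $R^*$ minimizes the submodular function $F'=\mu F+nh_e$. Hence

$$F'(Q_e\wedge R^*)\le F'(Q_e)+F'(R^*)-F'(Q_e\vee R^*)\le F'(Q_e).$$

If $Q_e\not\preceq R^*$, then $Q_e\wedge R^*$ has more clusters than $Q_e$, so $F_e(Q_e\wedge R^*)\le F_e(Q_e)-1$. This contradicts the choice of $Q_e$. Therefore $J_e\preceq Q_e\preceq R^*$.

Furthermore, $F_e(Q_e)\le F_e(R^*)+\frac12$ gives $\mu\operatorname{ex}(Q_e)+nh_e(Q_e)<n$. Thus $e$ lies in a cluster of $J_e$, and $\operatorname{ex}(J_e)<n/\mu$. Since the clusters of $R^*$ are connected in $\mathcal G$, the partition $R^*$ is the join of the $J_e$ with $e$ good.

Compute the set $\mathcal J$ of those $J_e$ for which $\mu F(J_e)\le\mu F(J_\emptyset)+n$. It contains $J_e$ for every good $e$. Since the empty set is good, all members of $\mathcal J$ have excess less than $2n/\mu$.

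*Step 2: A distributive lattice.* Let $\mathbb D$ be the set of all nonempty joins of nonempty $\sqcap$-meets of members of $\mathcal J$. It contains $R^*$. Since chains have at most $n$ members, each join and each meet needs at most $n$ arguments. By (15), every member of $\mathbb D$ has excess less than $n^2\cdot2n/\mu=1/(2n^3)$.

Proposition 5 therefore applies to any three members of $\mathbb D$. Repeated use of its part (ii) expands the meet of two members of $\mathbb D$ as a join of meets of members of $\mathcal J$. Hence $\mathbb D$ is a distributive sublattice of $\mathbb T$, and the submodular inequality for $F$ is an equality on it.

*Step 3: Computing its irreducible elements.* By Birkhoff's theorem [22], a finite distributive lattice is isomorphic to the lattice of down-sets of its join-irreducible elements. Their number equals the length of a maximal chain. For a sublattice of $\mathbb D$, let $\mathcal I$ consist of its least element and its join-irreducible elements. Then $|\mathcal I|\le n$.

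We compute $\mathcal I$ for $\mathbb D$ by adding the generators one at a time. Suppose that $\mathcal I$ is known for the sublattice generated so far, and let $J$ be the next generator. By distributivity, every element of the enlarged sublattice is a join of members of

$$\mathcal I\cup\{J\}\cup\{J\sqcap Q:Q\in\mathcal I\}.$$

Deleting from this list the elements that are nonempty joins of strictly smaller members leaves the new $\mathcal I$. This takes polynomial time.

*Step 4: A minimum cut.* Let $O$ be the least element of $\mathbb D$. For $Q\in\mathcal I\setminus\{O\}$, let $Q^-$ be the join of the members of $\mathcal I$ strictly below $Q$. Then, for $R\in\mathbb D$,

$$F(R)=F(O)+\sum_{Q\in\mathcal I\setminus\{O\},\ Q\preceq R}\big(F(Q)-F(Q^-)\big). \tag{17}$$

To see this, remove a maximal element $Q$ from the down-set of $R$, and let $R'$ correspond to the remaining down-set. Then $R'\vee Q=R$ and $R'\sqcap Q=Q^-$, so (17) follows by induction from Proposition 5(i).

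Minimizing (17) amounts to finding a down-set of minimum weight in a partially ordered set with fewer than $n$ elements. One minimum cut computation solves this problem [23]. Since distinct values of $F$ differ by at least $2^{-2\Lambda}$, it suffices to use rational weights with error at most $2^{-2\Lambda}/(4n)$. The result minimizes $F$ over $\mathbb D$, and hence over $\mathbb P_X$. □

**Corollary 1:** Let $\lambda=a/b$, where $a$ and $b$ are positive integers. An exact median of any ensemble $P_1,\dots,P_m$ under $D_\lambda$ can be computed deterministically in time polynomial in $n$, $m$, $a$ and $b$. In particular, the time is polynomial in $n$ and $m$ for every fixed rational $\lambda>0$, and for $\lambda=1/n$.

*Proof.* By (3), $bn$ times the cost of $R$ differs by a constant from

$$b\sum_{i=1}^m\sum_{C\in P_i}h_C(R)-an\sum_{i=1}^md_{V_{P_i}}(R).$$

Apply Theorem 5. □

Arbitrary subspaces give an application outside clustering: finding the linear projection of a data set with the best trade-off between entropy and dimension.

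**Corollary 2:** Let $z_1,\dots,z_n\in\mathbb Q^k$, let $v$ be uniformly distributed on $X$, and fix a rational $\lambda>0$. A linear map $\pi$ on $\mathbb R^k$ that minimizes the Shannon entropy of $\pi(z_v)$ minus $\lambda\operatorname{rank}\pi$ can be computed in polynomial time.

*Proof.* Let $W$ consist of the functions $v\mapsto f(z_v)$ with $f$ affine. Among the linear maps for which $v\mapsto\pi(z_v)$ is constant on the clusters of $R$, the largest rank is $d_W(R)+k-\dim W$. A map attaining it is found by linear algebra, and its entropy is at most $H(R)$. Conversely, every linear map has entropy $H(R)$, where $R$ is the partition into its fibers. It therefore suffices to minimize $H(R)-\lambda d_W(R)$, which Theorem 5 does. □

## VII. Other Measures of the Family

Entropy–dimension functions on a larger ground set can express many other costs. Let $\psi:[0,\log n]\to[0,1]$ and $\theta:[1,n]\to[0,1]$ be convex and nondecreasing. Assume that the values $\psi(\log k)$ and $\theta(k)$, $k=1,\dots,n$, can be computed to within $\delta$ in time polynomial in $n$ and $1/\delta$. Put

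$$\omega(P)=2-\sum_{B\in P}\frac{|B|}{n}\,\psi(\log|B|),\qquad \omega'(P)=\theta(|P|). \tag{18}$$

The choice $\psi(t)=(2^t/n)^{r-1}$ gives, up to normalization, the generalized entropy of order $r>1$ used in [24]. The case $r=2$ underlies the Mirkin metric. The choice $\theta(k)=2^{k-n}$ is a normalization of the function underlying the Dual Symmetric Difference.

**Theorem 6:** In (18), $\omega$ is submodular and $\omega'$ is supermodular. For any ensemble $P_1,\dots,P_m$, a partition whose cost under $D_{\omega\omega'}$ exceeds the minimum by at most $\varepsilon$ can be computed deterministically in time polynomial in $n$, $m$ and $1/\varepsilon$.

*Proof.* Write $x_+=\max\{x,0\}$. Taking successive differences of slopes gives numbers $w_s,w'_s\in[0,n]$ such that, for $k=1,\dots,n$,

$$\psi(\log k)=\psi(0)+\sum_{s=1}^{n-1}w_s\Big(\log\frac ks\Big)_+,\qquad \theta(k)=\theta(1)+\sum_{s=1}^{n-1}w'_s\,(k-s)_+.$$

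We treat the two kinds of terms separately. First, put

$$\Phi_s(P)=\sum_{B\in P}|B|\Big(\log\frac{|B|}s\Big)_+,\qquad \varphi_s(Q)=-\sum_{B\in Q,\ |B|\ge2}|B|\log\frac{|B|}s.$$

Up to a constant, $\varphi_s(Q)=h_X(Q)-\sigma(Q)\log s$, where $\sigma(Q)=\sum_vd_{\mathbb Re_v}(Q)$ counts the singletons of $Q$. Thus $\varphi_s$ is submodular. Moreover,

$$-\Phi_s(P)=\min_{Q\preceq P}\varphi_s(Q). \tag{19}$$

Indeed, $\varphi_s(Q)\ge-\Phi_s(Q)\ge-\Phi_s(P)$, with equality when $Q$ is obtained from $P$ by breaking the clusters of size at most $s$ into singletons. Taking the meet and the join of minimizers in (19) shows that $-\Phi_s$ is submodular. Hence so is $\omega$.

Second, put $\Xi=n^n$ and

$$Y_s=\Big\{f\in\mathbb R^X:\ \sum_{v\in X}f_v\,\Xi^{lv}=0\ \text{ for }l=1,\dots,s\Big\}.$$

We claim that $d_{Y_s}(R)=(|R|-s)_+$. Take $k=\min\{s,|R|\}$ clusters $B_1,\dots,B_k$ of $R$. The determinant of the matrix $\big(\sum_{v\in B_j}\Xi^{lv}\big)_{l,j\le k}$ expands into at most $n^n$ terms $\pm\Xi^{\sum_llv_l}$. The largest exponent occurs exactly once, namely when the $v_l$ are the maxima of the clusters in increasing order. This term dominates the sum of the others, so the determinant is nonzero. The claim follows, and with it the supermodularity of $\omega'$.

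Now let $X'=X\times\{1,\dots,m\}\times\{1,\dots,n-1\}$, with projection $\pi:X'\to X$. Put $W_{is}=\{f\circ\pi:f\in V_{P_i}\cap Y_s\}$. For a partition $Q$ of $X'$, let $\sigma_{is}(Q)$ count its singleton clusters in the layer $X\times\{i\}\times\{s\}$. Define

$$F'(Q)=\sum_{i,s}\Big[\frac{w_s}n\Big(\sum_{C\in P_i}h_{C\times\{i\}\times\{s\}}(Q)-\sigma_{is}(Q)\log s\Big)-w'_s\,d_{W_{is}}(Q)\Big].$$

Let $R(Q)$ be the finest partition of $X$ such that $\pi$ maps each cluster of $Q$ into a cluster. Then $f\circ\pi\in V_Q$ if and only if $f\in V_{R(Q)}$. Hence $d_{W_{is}}(Q)=(|P_i\vee R(Q)|-s)_+$.

The restrictions of $Q$ to the sets $C\times\{i\}\times\{s\}$, $C\in P_i$, define a partition $Q_{is}\preceq P_i\wedge R(Q)$ of $X$. It satisfies $\sigma(Q_{is})\ge\sigma_{is}(Q)$, and the corresponding sum of entropies in $F'$ equals $h_X(Q_{is})-h_X(P_i)$. By (19), there is a constant $c_0$ such that

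$$F'(Q)\ge c_0+\operatorname{cost}(R(Q)).$$

Conversely, given $R$, place in each layer a minimizer of (19) for $P_i\wedge R$, and let $Q$ be the disjoint union of these partitions. Then $\sigma(Q_{is})=\sigma_{is}(Q)$ and $R(Q)\preceq R$. Therefore $F'(Q)\le c_0+\operatorname{cost}(R)$, with the same constant.

It thus suffices to minimize $F'$ to within $\varepsilon$ and return $R(Q)$. The function $F'$ is a combination of polynomially many functions $h_C$ and $-d_W$, with nonnegative, polynomially bounded coefficients. Round the coefficients to nonnegative rationals with a common, polynomially bounded denominator, so that $F'$ changes by at most $\varepsilon/2$ everywhere. Clear the denominator and apply Theorem 5. □

## VIII. Conclusions

We asked whether the submodular measures introduced in [5] lead to consensus functions that can be minimized efficiently. No general algorithm based on evaluations exists. Nevertheless, the measure built from the entropy of the meet and the number of clusters of the join admits an exact polynomial-time algorithm, and the measures in (18) admit an additive approximation scheme. The algorithm minimizes a geodesically convex function of a positive definite matrix, rounds by single linkage, and finishes with a minimum cut.

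The polynomial in the running time has high degree, and it depends on the numerator and denominator of $\lambda$ rather than on their bit length. We make no claim about the statistical quality of these medians, and our results do not cover Variation of Information itself, which is not submodular. It remains open whether Corollary 1 can be obtained by a purely combinatorial algorithm.
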